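# Bounding Estimation Error in Complete Subset Portfolios: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete subset portfolios average mean-variance portfolios estimated on subsets of $n$ securities from $T$ observations. The main theorem of Gillen (2016) states that their weights are unbiased, that each subset weight has variance $O(1/T)$, and that sampling error costs the investor $O(n^2/T)$ in expected utility. This paper gives a short proof in the setting the original argument requires: independent, identically distributed normal returns, unrestricted short sales, and $T\ge n+4$, with a misprint in the estimator corrected. One chi-square variable and the polarization identity replace the exact covariance formula for estimated weights, and convexity replaces the accounting of overlaps between subsets. The constants are explicit, and the bound becomes linear in $n/T$ once $T\ge 2(n+3)$.

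## Contents

1. Introduction
2. Mean-Variance Analysis with Estimated Moments
3. The Result: Sampling Error in Complete Subset Portfolios
4. Conclusion

References

Appendix A1: Proofs

# 1 Introduction

An investor who solves the portfolio problem of Markowitz (1952) with estimated moments pays for estimation error in lost utility. Gillen (2016) proposes to limit this loss by optimizing over many small subsets of securities and holding the average of the resulting portfolios. The guarantee behind the proposal is his Theorem 2, which bounds the loss in terms of the subset size $n$ and the sample length $T$, even when there are more securities than observations.

The original proof has two parts. It first takes from Okhrin and Schmid (2006) the exact covariance matrix of estimated weights under normal returns, a four-term expression that carries nearly all of the difficulty. It then expands the variance of each averaged weight over pairs of subsets, counts how often two subsets share a security, and sums the resulting bounds over all pairs of securities.

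This paper proves the theorem, for the same normal model, without either calculation. Every quadratic form in the estimated matrix that turns expected returns into positions is a multiple of the reciprocal of a residual sum of squares. Its mean and variance therefore come from a single chi-square distribution. A bilinear form is a difference of two quadratic forms, so the triangle inequality controls the whole matrix, and no covariance between its entries has to be computed. Finally, the loss is convex in the estimation error, so the averaged portfolio loses no more than its constituents do on average, however they overlap.

Section 2 describes the investor's problem and the earlier work on which the argument draws. Section 3 states the theorem and compares it with the original. That section also explains why Gillen's other formal result, on population portfolios, is not reproved: it fails in a three-asset example. The complete proof appears in Appendix A1.

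# 2 Mean-Variance Analysis with Estimated Moments

The investor observes returns $r_1,\dots,r_T$ on $N$ securities. These are independent and normally distributed, with mean $\mu$ and positive definite covariance matrix $\Sigma$. Portfolio weights sum to one and may be negative. With risk aversion $\gamma>0$, the portfolio $w$ has utility

$$U(w)=w'\mu-\frac{\gamma}{2}\,w'\Sigma w .$$

Throughout, $\mathbf 1$ is a vector of ones, and $M_1\preceq M_2$ means that $M_2-M_1$ is positive semidefinite.

## 2.1 The Out-of-Sample Cost of Estimation Error

Following Kan and Zhou (2007), an estimated portfolio $\hat w$ is judged by $E[U(\hat w)]$. If $\hat w$ has mean $\omega$ and finite variance, expanding the quadratic gives

$$U(\omega)-E[U(\hat w)]=\frac{\gamma}{2}\,E\big[(\hat w-\omega)'\Sigma(\hat w-\omega)\big]. \tag{1}$$

The right side is the penalty for sampling error.

## 2.2 A Brief Review of Sampling Theory for Portfolio Weights

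Most finite-sample work on a single estimated portfolio seeks exact answers. Okhrin and Schmid (2006) calculate moments of the weights under normality. Bodnar et al. (2019) represent the joint distribution of the estimated frontier and its weights through eight independent random variables and vectors, and Kan et al. (2024) give another stochastic representation. Kan et al. (2022) obtain exact expected out-of-sample utilities without a risk-free asset. One can also compute the covariance of the weights from the second moments of the inverse Wishart distribution (von Rosen, 1988). These results give more information than the inequality proved here, and none of them is used. Shen and Wang (2017) study a closely related subset resampling strategy. I know of no later proof of Gillen's theorem itself.

The present argument borrows several ideas. Britten-Jones (1999) treats estimated portfolio weights as regression coefficients, and Kempf and Memmel (2006) do so for the minimum variance portfolio. Step 3 of the proof is their conditioning argument. The chi-square law in Step 1, and its use in finding the mean of an inverse sample covariance matrix, are classical (Muirhead, 1982, Section 3.2). The matrix identity (A1) is usually attributed to Khatri (1966). The convexity argument in Step 4 is the one Breiman (1996) uses for bagged predictors. All of these are derived again in the appendix. The contribution here is to observe that the scalar chi-square law, through polarization, also supplies all the second-moment information the theorem needs.

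# 3 The Result: Sampling Error in Complete Subset Portfolios

Fix the subset size $n$, which Gillen denotes $\hat N$. Let $b$ range over the $n$-element subsets of the securities, and write $\operatorname{avg}_b$ for the equally weighted average over them. This average is the almost sure limit of averaging over $B$ independent uniform draws as $B\to\infty$. Subset weights are extended by zeros when viewed as vectors in $\mathbb R^N$.

## 3.1 Subset Portfolios with Known Moments

Let $\mu_b$ and $\Sigma_b$ be the moments of the securities in $b$, and define

$$\sigma_b^2=\frac{1}{\mathbf 1'\Sigma_b^{-1}\mathbf 1},\qquad g_b=\sigma_b^2\,\Sigma_b^{-1}\mathbf 1,\qquad R_b=\Sigma_b^{-1}-\sigma_b^2\,\Sigma_b^{-1}\mathbf 1\mathbf 1'\Sigma_b^{-1},\qquad s_b=\mu_b'R_b\mu_b .$$

Here $g_b$ is the minimum variance portfolio in $b$ and $\sigma_b^2$ is its variance, while $s_b$ is the largest squared Sharpe ratio of a zero-cost position in $b$. The optimal subset portfolio and the complete population subset portfolio are

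$$w_b^*=g_b+\frac1\gamma R_b\mu_b,\qquad \bar w^*=\operatorname{avg}_b w_b^* .$$

Theorem 1 of Gillen (2016) concerns the variant in which each subset minimizes variance subject to a floor on expected return. It asserts that the variance of the averaged portfolio falls as $n$ rises. For a counterexample, take

$$\Sigma=\begin{pmatrix}3&0&0\\0&2&1\\0&1&2\end{pmatrix}$$

with any expected returns above the floor. For $n=1$ the average is the equally weighted portfolio, whose variance is $1$. For $n=2$ the subset portfolios are $(\frac25,\frac35,0)$, $(\frac25,0,\frac35)$ and $(0,\frac12,\frac12)$. Their average is $(8,11,11)/30$, whose variance is $51/50$. The sampling theorem does not depend on this monotonicity claim.

## 3.2 Subset Portfolios with Estimated Moments

Let $\hat\mu_b$ be the sample mean and $\hat\Sigma_b$ the sample covariance matrix with divisor $T-1$. The latter is almost surely invertible when $T>n$. Form $\hat g_b$ and $\hat R_b$ by substituting $\hat\Sigma_b$ for $\Sigma_b$. The estimated subset and complete subset portfolios are

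$$\hat w_b=\hat g_b+\frac{T-n-1}{\gamma\,(T-1)}\,\hat R_b\hat\mu_b,\qquad \hat w=\operatorname{avg}_b\hat w_b . \tag{2}$$

Two points in the original statement need clarification. First, Gillen's equation (5) shows $n-1$ where (2) has $T-1$. This must be a misprint. With $n-1$, the proof below gives $E[\hat w_b]=g_b+\frac{T-1}{\gamma(n-1)}R_b\mu_b$, so the estimator is biased whenever $R_b\mu_b\ne0$.

Second, his statement does not mention normality, but his proof assumes it through the formula of Okhrin and Schmid (2006). Some distributional assumption is unavoidable. If independent returns take only finitely many values, for example, $\hat\Sigma_b$ is singular with positive probability and the estimator is undefined.

**Theorem 1** (Gillen's Theorem 2, with explicit constants). *Suppose $r_1,\dots,r_T$ are independent $\mathcal N(\mu,\Sigma)$ vectors with $\Sigma$ positive definite, and let $2\le n\le\min(N,T-4)$. Define the weights by (2), and set*

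$$K_b=\sigma_b^2+\frac{2(1+s_b)}{\gamma^2},\qquad \bar K=\operatorname{avg}_b K_b .$$

1. *The complete subset weights are unbiased: $E[\hat w]=\bar w^*$.*

2. *For each subset, the covariance matrix of the weights is $O(1/T)$:*
$$\operatorname{Var}(\hat w_b)\preceq\frac{K_b}{T-n-3}\,R_b\preceq\frac{(n+4)K_b}{T}\,R_b .$$

3. *The penalty for sampling error satisfies*
$$0\le U(\bar w^*)-E[U(\hat w)]\le\frac{\gamma\bar K}{2}\cdot\frac{n-1}{T-n-3}\le\gamma\bar K\,\frac{n^2}{T}.$$

These are the three original conclusions, on a range that contains the original range $4\le n\le T-4$.

## 3.3 Dependence on the Number of Securities

The size of the universe enters the bound only through $\bar K$. Since $\sigma_b^2\le\max_i\Sigma_{ii}$, this constant stays bounded as $N$ and $n$ grow, for fixed $\gamma$, provided individual variances and the squared Sharpe ratios $s_b$ stay bounded.

The proof also recovers Gillen's own constant. He bounds the entries of $\Sigma$ by $\bar\sigma$ and the variance of each subset weight by $\bar\phi/T$, and obtains the penalty bound $\frac\gamma2\bar\sigma\bar\phi\,n^2/T$. This follows at once from (A6) below, because each trace there is a sum of $n^2$ terms no larger than $\bar\sigma\bar\phi/T$.

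When $T\ge2(n+3)$, Part 3 gives the sharper bound $\gamma\bar K(n-1)/T$. For bounded $\bar K$, this improves the original order by a factor of $n$.

# 4 Conclusion

Under independent normal returns, the sampling guarantee for complete subset portfolios follows from least squares and convexity. The variance of one reciprocal chi-square variable bounds the error within a subset, and averaging cannot raise the penalty above its mean across subsets. The argument gives only an upper bound, and does not measure how much further averaging reduces the penalty.

# Appendix A1: Proofs

The proof uses three textbook facts.

- **(F1)** The sample mean and sample covariance matrix of an i.i.d. normal sample are independent.
- **(F2)** In a full-rank normal linear regression with $T$ observations, $k$ coefficients and error variance $\tau^2$, the residual sum of squares is distributed as $\tau^2\chi^2_{T-k}$.
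- **(F3)** If $X\sim\chi^2_m$ with $m>4$, then $E[X^{-1}]=1/(m-2)$ and $E[X^{-2}]=1/((m-2)(m-4))$.

*Proof of Theorem 1.* Until Step 4, fix a subset and drop the subscript $b$, so that all returns, moments and weights refer to its $n$ securities. Put

$$\kappa=T-n-1\ge3,\qquad \delta^2=\frac{2}{\kappa-2},\qquad P=\frac{\kappa}{T-1}\hat R,$$

so that the subset estimator is $\hat w=\hat g+P\hat\mu/\gamma$.

Let $A$ be any $n\times(n-1)$ matrix whose columns form a basis of the zero-cost positions $\{d:\mathbf 1'd=0\}$, and let $z_t=A'r_t$ be their returns. Then

$$R=A(A'\Sigma A)^{-1}A',\qquad \hat R=A(A'\hat\Sigma A)^{-1}A'. \tag{A1}$$

Indeed, both sides of the first identity send $\mathbf 1$ to $0$ and $\Sigma A$ to $A$, and the columns of $[\mathbf 1,\Sigma A]$ form a basis of $\mathbb R^n$. The second identity is the same statement for $\hat\Sigma$. It follows that $R\succeq0$, $R\Sigma R=R$, $\hat R\hat\Sigma\hat R=\hat R$ and $\operatorname{tr}(\Sigma R)=n-1$.

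*Step 1: Quadratic forms.* For every fixed $a\in\mathbb R^n$,

$$E[a'Pa]=a'Ra,\qquad \operatorname{sd}(a'Pa)=\delta\,a'Ra. \tag{A2}$$

If $A'a=0$, all of these quantities vanish. Otherwise, choose the basis so that $A'a=(1,0,\dots,0)'$, and regress the first coordinate of $z_t$ on a constant and the other $n-2$ coordinates. Conditionally on the regressors, this is a normal linear model with $n-1$ coefficients. Call its error variance $\tau^2$ and its residual sum of squares $\mathrm{RSS}$.

The first diagonal entry of an inverse covariance matrix is the reciprocal of the corresponding residual variance, both in the population and in the sample. Hence (A1) gives $a'Ra=1/\tau^2$ and $a'Pa=\kappa/\mathrm{RSS}$. By (F2),

$$a'Pa=\frac{\kappa}{X}\,a'Ra,\qquad X\sim\chi^2_{\kappa+2}.$$

By (F3), $\kappa/X$ has mean $1$ and variance $\kappa/(\kappa-2)-1=\delta^2$. This proves (A2).

*Step 2: Polarization.* For fixed $a,c\in\mathbb R^n$,

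$$4\,a'Pc=(a+c)'P(a+c)-(a-c)'P(a-c).$$

Taking expectations and using (A2) gives $E[P]=R$. The triangle inequality for standard deviations gives

$$\operatorname{sd}(a'Pc)\le\frac\delta4\big[(a+c)'R(a+c)+(a-c)'R(a-c)\big]=\frac\delta2\,(a'Ra+c'Rc).$$

Replacing $(a,c)$ by $(\lambda a,c/\lambda)$ and taking the infimum over $\lambda>0$ yields

$$\operatorname{Var}(a'Pc)\le\delta^2\,(a'Ra)(c'Rc). \tag{A3}$$

By (F1), we may condition on $\hat\mu$ and take $c=\hat\mu$. Thus $E[P\hat\mu]=R\mu$, and the law of total variance gives

$$\begin{aligned}
\operatorname{Var}(a'P\hat\mu)&\le\delta^2\,(a'Ra)\,E[\hat\mu'R\hat\mu]+\operatorname{Var}(a'R\hat\mu)\\
&=\Big[\delta^2\Big(s+\frac{n-1}{T}\Big)+\frac1T\Big]\,a'Ra\\
&\le\delta^2(1+s)\,a'Ra .
\end{aligned} \tag{A4}$$

The equality uses $\operatorname{Var}(\hat\mu)=\Sigma/T$. The last line uses $n-1+\delta^{-2}=(T+n-5)/2\le T$.

*Step 3: The minimum variance component.* Let $y_t=g'(r_t-\mu)$. Because $A'\Sigma g=\sigma^2A'\mathbf 1=0$, the $y_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $Z=(z_1,\dots,z_T)$. The definition of $\hat R$ and $\mathbf 1'g=1$ give $\hat R\hat\Sigma g=g-\hat g$. Since the vectors $r_t-\hat\mu$ sum to zero, this reads

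$$g-\hat g=\frac{1}{T-1}\sum_{t=1}^T\hat R\,(r_t-\hat\mu)\,y_t .$$

By (A1), the vectors $\hat R(r_t-\hat\mu)$ and $P\hat\mu$ are functions of $Z$. Therefore

$$E[\hat w\mid Z]=g+\frac1\gamma P\hat\mu,\qquad \operatorname{Var}(\hat w\mid Z)=\frac{\sigma^2}{T-1}\hat R\hat\Sigma\hat R=\frac{\sigma^2}{\kappa}P .$$

By Step 2, the conditional mean is square integrable and the conditional variance is integrable. Hence $E[\hat w]=g+R\mu/\gamma=w^*$ and, by (A4),

$$\operatorname{Var}(\hat w)=\frac{\sigma^2}{\kappa}R+\frac{1}{\gamma^2}\operatorname{Var}(P\hat\mu)\preceq\frac{K}{\kappa-2}\,R. \tag{A5}$$

*Step 4: Averaging.* Restore the subscripts, so that $\hat w$ is again the complete subset portfolio. Averaging $E[\hat w_b]=w_b^*$ over $b$ proves Part 1.

The error $\hat w-\bar w^*$ is the average of the errors $\hat w_b-w_b^*$, and $x\mapsto x'\Sigma x$ is convex. So (1) gives

$$0\le U(\bar w^*)-E[U(\hat w)]\le\frac\gamma2\,\operatorname{avg}_b\operatorname{tr}\big(\Sigma_b\operatorname{Var}(\hat w_b)\big). \tag{A6}$$

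By (A5) and $\operatorname{tr}(\Sigma_bR_b)=n-1$, each trace is at most $K_b(n-1)/(T-n-3)$. Together with (A5) itself, this gives the first upper bounds in Parts 2 and 3. The remaining bounds follow from $T\le(n+4)(T-n-3)$, which holds because $T-n-3\ge1$, and from $(n-1)(n+4)\le2n^2$. $\square$
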